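# Negative Error Correlation Pays for Unknown Quality in Human-AI Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who does not know how good an AI is can still benefit from it when the AI's errors are negatively correlated with their own. We ask whether negative correlation can compensate for this uncertainty in full. We study a rule that combines several forecasts without any observation of the ground truth. If errors are pairwise negatively correlated and no forecaster holds more than a quarter of the total precision, the rule does at least as well as an optimally weighted team with the same accuracies and independent errors. It beats every individual whenever the largest share is below two thirds. Under arbitrary correlation, the same rule comes within a factor $k^2/(k^2-1)$ of the corresponding benchmark with weights at most $1/k$. All three constants are optimal among procedures that weight balanced teams correctly when errors are uncorrelated.

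## 1 Introduction

AI forecasts are cheap to obtain and expensive to check. A scientist can ask several models to predict a thousand experiments long before running one, and must then decide whom to trust. Byun and Wilder (2026) formalize this problem for one human and one AI. They show that negatively correlated errors, together with a lower bound on the AI's quality, yield a rule that is guaranteed to improve on the human alone.

Some improvement over the human may still be a small part of what the team could achieve. We ask: *when does negative correlation make up entirely for not knowing the forecasters' quality?* The natural standard is a team with the same accuracies and independent errors, weighted by someone who knows those accuracies. Negative correlation has two opposing effects here. It makes errors cancel, which helps any fixed weighted average. It also inflates disagreement, so that accurate forecasters can look inaccurate and receive the wrong weights.

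We show that cancellation always covers the cost of the wrong weights, provided that nobody holds more than a quarter of the team's precision. A human who knows their own accuracy is exempt from this restriction. The inequality has constant one, no remainder term, and no distributional assumption beyond second moments. The rule that achieves it is simple: *report the forecast which, if it were the truth, would make the largest error covariance as small as possible.*

Byun and Wilder find that the errors of current language models are positively correlated with those of humans. We therefore also analyze the rule under arbitrary correlation, and show that it adapts to the largest error covariance without being told its value. Finally, we allow the signals to have unknown scales, as in their linear model, and give a tight bound on the minimax loss.

## 2 Related Work

**Human-AI Decision Making.** Closest to our work is Byun and Wilder (2026), from whom we take the information structure and the sign condition: the joint distribution of forecasts is known, while its relation to the truth is not. Their guarantees concern two agents and compare with the human alone. Ours hold for any number of agents, use no bound on any AI's quality, and compare with the best member and with a weighted team. Alonso et al. (2026) study robust use of an AI that carries a performance certificate. Guo et al. (2026) give correlation thresholds for confidence-based aggregation in terms of the two agents' accuracies. Peng et al. (2025) show that calibration alone cannot guarantee complementarity.

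**Combining Forecasts without Labels.** Inverse-variance weighting is classical (Bates and Granger, 1969). With at least three forecasters and *exactly uncorrelated* errors, the variances can be recovered from disagreements (Grubbs, 1948). Dror et al. (2017) develop this idea for ensemble regression, proving consistency under uncorrelated deviations from the best predictor. With correlated errors the variances are underdetermined (Vogel and Ménard, 2023), and Premoli and Tavella (1993) select a solution that makes the correlations small. Our guarantees hold without identifying the variances. Balsubramani and Freund (2015) derive minimax combinations of classifiers from unlabeled data, given bounds on their accuracies. We know of no earlier label-free rule that attains the inverse-variance benchmark under a sign condition alone.

**Geometric Tools.** The optimization problem behind our rule is known. It computes a ball enclosing an intersection of balls (Beck, 2007), and Pirahmad et al. (2021, Lemma 10) study the same maximum of inner products. Proposition 3.2 restates that convexity argument. The rule in Section 3.3 uses the maximin projection of Meinshausen and Bühlmann (2015). Our contribution is to compare these rules with benchmarks that depend on the unknown accuracies.

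## 3 Model for Teams of Unknown Quality

A decision maker predicts a state $\theta$ from forecasts $\phi=(\phi_1,\dots,\phi_n)$, where $n\ge2$. The first is their own, and the others come from AI systems or colleagues. All variables are square integrable. We write $\langle X,Y\rangle=\mathbb E[XY]$, so a rule $d$ has loss $L(d)=\|d(\phi)-\theta\|^2$.

Forecaster $i$ has error $\epsilon_i=\phi_i-\theta$, mean squared error $v_i=\|\epsilon_i\|^2$, and *precision* $s_i=1/v_i$. We assume $v_i>0$ whenever precisions appear. Let $S=\sum_i s_i$ and $s_{\max}=\max_i s_i$, and call $s_i/S$ the *share* of forecaster $i$.

**Assumption 3.1.** The decision maker knows the distribution of $\phi$ and a bound $c\in(0,\infty]$ such that $v_1\le c$.

The case $c=v_1$ describes a human who knows their own accuracy. The case $c=\infty$ describes one who knows nobody's.

We call the errors *negatively correlated* if $\langle\epsilon_i,\epsilon_j\rangle\le0$ for all $i\ne j$, and *uncorrelated* if equality holds throughout. These moments are covariances when the errors have mean zero. The errors may depend on $\theta$ arbitrarily. The uncertainty set $\mathcal U$ contains all joint distributions that are consistent with Assumption 3.1 and have negatively correlated errors.

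For a candidate forecast $X$, define

$$
\Gamma(X)=\max\Big\{\max_{i\ne j}\langle\phi_i-X,\phi_j-X\rangle,\ \ \|\phi_1-X\|^2-c\Big\},
$$

where the last term is omitted if $c=\infty$. The joint rule $d_J$ minimizes $\Gamma$ over linear combinations of the forecasts. We set $R=-\Gamma(d_J)$. Both are computed by a convex quadratic program in the second moments of $\phi$.

**Proposition 3.2.** *We have $d_J=\sum_iw_i\phi_i$ for a probability vector $w$. If $\mathcal U$ is nonempty, then*

$$\max_{\mathcal U}L(d_J)=\min_d\max_{\mathcal U}L(d)=R.$$

Thus $R$ certifies the loss without labels. The certificate is always informative about the true team.

**Proposition 3.3.** *Under any error correlation, $R<c$ and $R\le 1/(S-s_{\max})$. The second bound is attained for every $n$.*

With $c=v_1$ and negatively correlated errors, the first bound gives strict improvement over the human. The second says that certification costs at most one forecaster, in the spirit of Bulow and Klemperer's (1996) comparison of extra bidders with optimal auctions.

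Our main result concerns the actual loss. If errors were uncorrelated, weights $q$ would incur loss $\sum_iq_i^2v_i$. The best weights would be the shares, with loss $1/S$.

**Proposition 3.4 (Main result).** *Suppose the errors are negatively correlated. For every probability vector $q$ with all $q_i\le1/4$,*

$$L(d_J)\le\sum_iq_i^2v_i .$$

*In particular, $L(d_J)\le1/S$ whenever no share exceeds $1/4$. If $c=v_1$, the restriction on $q_1$, and hence on the human's share, can be dropped.*

For intuition, note that the rule acts on imputed mean squared errors, which may be too high for some forecasters and too low for others. If it overestimates the total for a pair, their true errors must be negatively correlated by a corresponding amount, which produces cancellation. The optimality conditions also ensure that, at every magnitude, the underestimates carry no more weight than the overestimates. The proof compares cancellation with misweighting one magnitude at a time.

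The benchmark $1/S$ uses only the individual accuracies. Someone who knew every error covariance could do better, and could sometimes achieve zero loss.

### 3.1 Positively Correlated Errors

We now remove the sign condition. Let $\gamma\ge0$ be any number such that $\langle\epsilon_i,\epsilon_j\rangle\le\gamma$ for all $i\ne j$. Someone who knew $\gamma$ and every $v_i$ could use nonnegative weights $q$ to guarantee loss at most

$$B_\gamma(q)=\sum_iq_i^2v_i+\gamma\sum_{i\ne j}q_iq_j .$$

The rule $d_J$ needs none of these quantities.

**Proposition 3.5.** *For every joint distribution, every integer $k\ge2$, and every probability vector $q$ with all $q_i\le1/k$,*

$$L(d_J)\le\frac{k^2}{k^2-1}\,B_\gamma(q).$$

For $k=4$ the excess is below 7%. Since the distribution is arbitrary, it can be the empirical distribution on a batch of questions. With $c=\infty$, the bound then holds for the realized errors, whatever the answers turn out to be. Since $\gamma$ is a maximum over pairs, near-duplicate models are best averaged and treated as one forecaster.

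The factor disappears when positive correlation comes from a surprise that everyone misses. Suppose $\theta=\theta_0+\zeta$, where the variables $\phi_i-\theta_0$ are negatively correlated and each is orthogonal to $\zeta$. Applying Proposition 3.4 to $\theta_0$ gives $L(d_J)\le B_\gamma(q)$ for $\gamma=\|\zeta\|^2$ and all $q_i\le 1/4$. The measured error correlations can then be arbitrarily close to one.

Taking $k=2$ and $\gamma=0$ in Proposition 3.5 gives complementarity relative to every member.

**Corollary 3.6.** *If the errors are negatively correlated and every share is below $2/3$, then $L(d_J)<\min_iv_i$.*

### 3.2 Sharpness of the Constants

Take $c=\infty$. A *procedure* maps the distribution of $\phi$ to a rule, which may be nonlinear. Call it *efficient* if its loss is at most $1/S$ whenever errors are uncorrelated and no share exceeds $1/2$. For $n\ge3$, this includes every method that uses inverse-variance weights and recovers the variances correctly under uncorrelated errors.

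**Proposition 3.7.** *The procedure $d_J$ is efficient. Every efficient procedure:*

1. *has loss above $1/S$ on negatively correlated teams whose largest share is arbitrarily close to $1/4$;*
2. *is worse than the best member on negatively correlated teams whose largest share is arbitrarily close to $2/3$;*
3. *has, for each $k\ge2$, loss exactly $\frac{k^2}{k^2-1}B_\gamma(q)>0$ for some team and some $q$ with all $q_i\le1/k$.*

*Moreover, if $\alpha>\sqrt2-1$, no procedure at all has loss at most $1/S$ on every negatively correlated team with shares at most $\alpha$.*

Some balance condition is therefore unavoidable. Improving any of our three constants requires giving up performance on teams with uncorrelated errors.

### 3.3 Beyond a Common Scale

In the linear model of Byun and Wilder, the sign condition concerns the noise left after regressing each signal on the state. We now treat this version for $n$ signals. Let $\theta$ have mean zero and variance one, and let

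$$\phi_i=\lambda_i\theta+\eta_i,\qquad \lambda_i\ge0,\qquad \operatorname{Cov}(\eta_i,\eta_j)\le0\quad(i\ne j),$$

where each $\eta_i$ is centered, nondegenerate and uncorrelated with $\theta$. The decision maker knows the distribution of $\phi$, with covariance $C\succ0$, and a bound $\underline\lambda\in[0,\lambda_1]$.

Here precision means $s_i=\lambda_i^2/\operatorname{Var}(\eta_i)$. The best linear rule based on signal $i$ has loss $1/(1+s_i)$. With known parameters and uncorrelated noise, the team would achieve $1/(1+S)$.

Let $\ell$ minimize $\ell^\top C^{-1}\ell$ over the convex set

$$\Lambda=\{\ell\ge0:\ \ell_1\ge\underline\lambda,\ \ \ell_i\ell_j\ge C_{ij}\text{ for all }i\ne j\}.$$

Define $a=C^{-1}\ell$ and $R'=1-a\cdot\ell$.

**Proposition 3.8.** *The rule $a\cdot\phi$ is minimax in this model. Its worst-case loss is $R'$, and*

$$R'\,(S-s_{\max})\le1 .$$

*Equality is attained for every $n$. If $\underline\lambda=\lambda_1$, then also $R'\le1/(1+s_1)$, strictly so whenever two of the signals have positive covariance.*

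Compared with $1/(1+S)$, uncertainty costs at most the prior and the best forecaster. In particular, the team beats every optimally rescaled individual whenever $S>1+2s_{\max}$.

## 4 A Synthetic Example

An exact calculation shows that the standard alternatives lack the guarantee of Proposition 3.4. Take seven forecasters with $v=(4,5,5,5,5,600,600)$. All errors are uncorrelated except the last two, whose covariance is $-60$. The largest share is $75/316<1/4$.

The simple average has loss $1104/49\approx22.5$. Fitting $\|\phi_i-\phi_j\|^2\approx\hat v_i+\hat v_j$ by least squares gives $\hat v=(0,1,1,1,1,620,620)$. Inverse-variance weighting with these estimates follows the first forecaster alone and has loss $4$. A single correlation of $-0.1$ has thus removed the whole benefit of the team. In contrast, Proposition 3.4 gives $L(d_J)\le1/S=75/79\approx0.95$.

## 5 Conclusion

In a balanced team, negative error correlation fully compensates for ignorance of the forecasters' quality, relative to the benchmark of independent errors. The same rule retains a sharp guarantee when errors are positively correlated. Two questions remain open. For procedures that need not be efficient, we locate the balance threshold only within $[1/4,\sqrt2-1]$. For signals of unknown scale, we have not determined when the actual loss is at most $1/(1+S)$.

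## Impact Statement

This work is theoretical. Negative correlation is an assumption about outcomes and cannot be verified from forecasts alone, so $R$ should be reported as a conditional certificate.

## A Proofs

Sums over $i\ne j$ run over ordered pairs. We write $q(I)=\sum_{i\in I}q_i$ and $t^\pm=\max(\pm t,0)$.

### A.1 Proof of Proposition 3.2

Each term of $\Gamma$ has the form $\|X-m_b\|^2-r_b$. For a pair $b=\{i,j\}$, we have $m_b=(\phi_i+\phi_j)/2$ and $r_b=\|\phi_i-\phi_j\|^2/4$. For the last term, indexed by $b=\{1\}$, we have $m_b=\phi_1$ and $r_b=c$.

Hence $\Gamma$ is strongly convex and has a unique minimizer $d_J$ in the span of the forecasts. Zero is a subgradient there, so $d_J=\sum_b\pi_bm_b$ for a probability vector $\pi$ supported on the terms that attain the maximum. This gives the weights $w_i=\sum_{b\ni i}\pi_b/|b|$. For every square-integrable $X$,

$$\Gamma(X)\ge\sum_b\pi_b\big(\|X-m_b\|^2-r_b\big)=\|X-d_J\|^2-R.\tag{1}$$

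On $\mathcal U$ we have $\Gamma(\theta)\le0$, so $0\le L(d_J)\le R$.

Conversely, let $\theta^*=d_J+\sqrt R\,Z$, where $Z$ is standard normal and independent of $\phi$. Then $\Gamma(\theta^*)=\Gamma(d_J)+R=0$, so this model belongs to $\mathcal U$. In it, every rule has loss $R+\|d-d_J\|^2\ge R$. ∎

### A.2 Auxiliary Lemmas

Fix $\gamma\ge0$ as in Section 3.1. Define

$$y_i=\phi_i-d_J,\qquad z=\theta-d_J,\qquad x_i=\|y_i\|^2+R,\qquad u_i=\tfrac12(x_i+\gamma-v_i).$$

For $i\ne j$, define

$$N_{ij}=\gamma-\langle\epsilon_i,\epsilon_j\rangle\ge0,\qquad N^*_{ij}=-R-\langle y_i,y_j\rangle\ge0.$$

The definition of $R$ also gives $x_1\le c$. For a probability vector $q$, let $y_q=\sum_iq_iy_i$. Note that $y_w=0$ and $L(d_J)=\|z\|^2$.

**Lemma A.1.**

*(a) For $i\ne j$, we have $N_{ij}\ge(u_i+u_j)^+$ and $N^*_{ij}\ge(u_i+u_j)^-$.*

*(b) For every odd nondecreasing function $h$, we have $\sum_iw_ih(u_i)\ge0$.*

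*(c) We have $\langle y_q,z\rangle=(q-w)\cdot u$ and*

$$B_\gamma(q)-L(d_J)=\|y_q\|^2-2\langle y_q,z\rangle+\sum_{i\ne j}q_iq_jN_{ij}.$$

*(d) If $R>0$, then $w_i\ge R/x_i>0$. With $f_i=q_i/w_i$, we then have $\|y_q\|^2=R\sigma^2+E$, where*

$$\sigma^2=\sum_iw_i(f_i-1)^2,\qquad E=\tfrac12\sum_{i\ne j}w_iw_jN^*_{ij}(f_i-f_j)^2.$$

*Proof.* (a) Expanding $\|\phi_i-\phi_j\|^2$ around $\theta$ and around $d_J$ gives

$$v_i+v_j-2\gamma+2N_{ij}=x_i+x_j+2N^*_{ij}.$$

So $N_{ij}-N^*_{ij}=u_i+u_j$, and both $N_{ij}$ and $N^*_{ij}$ are nonnegative.

(b) If $\pi_{\{i,j\}}>0$, then $N^*_{ij}=0$. Thus $u_i\ge-u_j$, and $h(u_i)+h(u_j)\ge0$. If $\pi_{\{1\}}>0$, then $x_1=c\ge v_1$, so $h(u_1)\ge0$. Now average over $\pi$.

(c) From $v_i=\|y_i-z\|^2$ we get $u_i=\langle y_i,z\rangle+(R+\gamma-\|z\|^2)/2$, which gives the first identity. The second follows from

$$\|y_q-z\|^2=\Big\|\sum_iq_i\epsilon_i\Big\|^2=B_\gamma(q)-\sum_{i\ne j}q_iq_jN_{ij}.$$

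(d) The matrix $\Psi_{ij}=\langle y_i,y_j\rangle+R$ has diagonal entries $x_i$ and off-diagonal entries $-N^*_{ij}$. Since $y_w=0$, we have $\Psi w=R\mathbf 1$, that is,

$$w_ix_i=R+\sum_{j\ne i}w_jN^*_{ij}\ge R.$$

Put $g_i=f_i-1$. The entries of $q-w$ sum to zero, so

$$\|y_q\|^2=(q-w)^\top\Psi(q-w)=R\sum_iw_ig_i^2+\sum_{i\ne j}w_iw_jN^*_{ij}(g_i^2-g_ig_j).$$

Symmetrizing the last sum gives $E$. ∎

The next lemma is the source of the constant $1/4$.

**Lemma A.2.** *Let $q,w$ be probability vectors with $w>0$. Define $f$ and $\sigma$ as above, and let $\tau=\min(\sigma,1/2)$. Let $P,M$ be disjoint sets such that $w(M)\le w(P)$ and $q_i\le1/4$ on $P$. Put*

$$Q=q(P),\quad m=q(M),\quad e=w(P)-w(M),\quad \psi=\sum_{i\in P}q_i^2,\quad F=\tfrac12\sum_{i\in M}\sum_{j\notin P}w_iw_j(f_i+f_j)^2.$$

*Then*

$$G:=\tau(Q-m)+(2-\tau)e+F-2\psi\ \ge\ 0 .$$

*Proof.* Write $D=Q-m$, $r=w(M)$, and $\nu=w(P)+w(M)=2r+e\le1$.

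**Step 1: preliminary bounds.** Clearly $\psi\le\min(Q^2,Q/4)$. For every integer $j\ge0$, we also have

$$\psi\le j/16+(Q-j/4)^2.\tag{2}$$

If $j>4Q$, this follows from $\psi\le Q/4$. Otherwise, by convexity it suffices to check the vertices of $\{0\le q_i\le1/4,\ \sum_Pq_i=Q\}$. Each vertex has $\lfloor4Q\rfloor\ge j$ coordinates equal to $1/4$. Remove $j$ of them, and bound the remaining sum of squares by the square of the sum.

Since $(f_i+f_j)^2\ge4f_if_j$,

$$F\ge2m(1-Q).\tag{3}$$

If $Q\le1/2$, let $\bar w=1-w(P)\in(0,1]$. Applying $t^2/2\ge t/\bar w-1/(2\bar w^2)$ with $t=f_i+f_j$ gives

$$F\ge m+\frac{r(1-Q)}{\bar w}-\frac r{2\bar w}\ge m+(\tfrac12-Q)r.\tag{4}$$

Finally, Cauchy–Schwarz gives

$$D-e=\sum_iw_i(f_i-1)\big(1_P(i)-1_M(i)\big)\le\sigma\sqrt\nu.\tag{5}$$

**Step 2: the case $\sigma\ge1/2$.** By (3), $G\ge(Q-m)/2+2m(1-Q)-2\psi$. This bound is affine in $m\in[0,1-Q]$. At $m=0$ it equals $Q/2-2\psi\ge0$. At $m=1-Q$ it equals $\frac38+2(Q-\frac34)^2-2\psi$, which is nonnegative by (2) with $j=3$.

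In the remaining steps, $\tau=\sigma<1/2$.

**Step 3: the case $Q\ge1/2$.** Here $0\le D\le1$, so (5) gives

$$\sigma D+(2-\sigma)e\ge D(D-e)+\tfrac32e\ge D^2.$$

Put $t=Q-1/2\ge0$. By (3), and (2) with $j=2$,

$$G\ge D^2+2m(1-Q)-\tfrac14-2t^2=t-t^2+m^2-4mt.$$

Since $t+m\le1/2$, we have $t\ge2t(t+m)$. Hence $G\ge(t-m)^2\ge0$.

**Step 4: the case $Q<1/2$ and $D\le e$.** For either sign of $D$, we have $\sigma D+(2-\sigma)e\ge D/2$. By (4), $G\ge D/2+m-Q/2=m/2\ge0$.

**Step 5: the case $Q<1/2$ and $D>e$.** Now $Q>0$ and $\nu>0$. Let $\kappa=\min\{2,1/(2Q)\}\in(1,2]$. Then

$$2\psi\le\kappa Q^2,\qquad \kappa Q\le\tfrac12,\qquad 2\kappa(\kappa-1)Q^2\le(\kappa-1)Q\le\tfrac12-Q.\tag{6}$$

We claim that $\kappa t-\kappa(\kappa-1)t^3\le1$ for $t\in(0,1]$. This is clear if $\kappa t\le1$. Otherwise the left side is at most

$$\kappa t-(\kappa-1)t^2=1-(1-t)\big(1-(\kappa-1)t\big)\le1.$$

Taking $t=\sqrt\nu$ gives $1/\sqrt\nu\ge\kappa-\kappa(\kappa-1)\nu$. Using (5), the inequalities $0\le e<D\le Q$ and $D^2\ge Q^2-2Qm$, and then (6) and (4),

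$$
\begin{aligned}
\sigma D&\ge D(D-e)\big(\kappa-\kappa(\kappa-1)\nu\big)\\
&\ge\kappa Q^2-2\kappa Qm-\kappa Qe-\kappa(\kappa-1)Q^2(2r+e)\\
&\ge2\psi-m-\tfrac12e-(\tfrac12-Q)(r+\tfrac12e)\\
&\ge2\psi-F-\tfrac34e .
\end{aligned}
$$

Since $2-\sigma>3/4$, we conclude that $G\ge0$. ∎

We also use the following published result.

**Lemma A.3 (Srinivasan, 2001).** *If $p\in[0,1]^n$ has integer sum $k$, there is a random set $K$ of size $k$ with $\mathbb P(i\in K)=p_i$ and $\mathbb P(i,j\in K)\le p_ip_j$ for all $i\ne j$.*

### A.3 Proof of Proposition 3.3

Both bounds are trivial if $R\le0$, so assume $R>0$. By Lemma A.1(d), all weights are positive. Hence $R\le w_1x_1<x_1\le c$. The same lemma gives $\sum_i1/x_i\le1/R$.

For a probability vector $q$, we have $\|y_q\|^2+R=q^\top\Psi q\le\sum_iq_i^2x_i$. Therefore

$$\sum_iq_iv_i=\sum_iq_i\|y_i-z\|^2\ge\sum_iq_i\|y_i\|^2-\|y_q\|^2\ge\sum_iq_ix_i-\sum_iq_i^2x_i.$$

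Let $I=\{i:v_i<x_i\}$. If $I$ is nonempty, take $q_i$ proportional to $1/x_i$ on $I$ and zero elsewhere. This gives $\sum_{i\in I}(1-v_i/x_i)\le1$, which also holds if $I$ is empty. Hence

$$S=\sum_i\frac1{x_i}+\sum_is_i\Big(1-\frac{v_i}{x_i}\Big)\le\frac1R+s_{\max}.$$

For equality, take $c=\infty$, $v_i=1$ and $\langle\epsilon_i,\epsilon_j\rangle=-1/(n-1)$. Then (1) gives $R\ge-\Gamma(\theta)=1/(n-1)$. ∎

### A.4 Proof of Proposition 3.4

Take $\gamma=0$. By Proposition 3.2, $\|z\|^2\le R$, so we may assume $R>0$. Let $\tau=\min(\sigma,1/2)$.

**Step 1: a bound that is homogeneous in $u$.** By Cauchy–Schwarz and Lemma A.1(d),

$$\tau\langle y_q,z\rangle\le\sigma\sqrt R\,\|y_q\|\le\tfrac12\big(R\sigma^2+\|y_q\|^2\big)=\|y_q\|^2-\tfrac12E.$$

Parts (a) and (c) of that lemma now give $B_0(q)-L(d_J)\ge\Phi(u)$, where

$$\Phi(u)=-(2-\tau)(q-w)\cdot u+\sum_{i\ne j}q_iq_j(u_i+u_j)^++\tfrac14\sum_{i\ne j}w_iw_j(f_i-f_j)^2(u_i+u_j)^-.$$

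We regard $q$, $w$ and $\tau$ as fixed in $\Phi$.

**Step 2: decomposition into levels.** For $t>0$, let $h_t(s)=1\{s>t\}-1\{s<-t\}$, applied coordinatewise. Then $u=\int_0^\infty h_t(u)\,dt$. Since $h_t$ is odd and nondecreasing, $h_t(u_i)+h_t(u_j)$ is either zero or has the sign of $u_i+u_j$. Positive and negative parts therefore commute with the integral, and

$$\Phi(u)=\int_0^\infty\Phi(h_t(u))\,dt.$$

**Step 3: each level is nonnegative.** Fix $t$, and let $P=\{i:u_i>t\}$ and $M=\{i:u_i<-t\}$. Lemma A.1(b) gives $w(M)\le w(P)$. If $c=v_1$, then $u_1=(x_1-c)/2\le0$, so $1\notin P$. Under either hypothesis of the proposition, we thus have $q_i\le1/4$ on $P$.

The positive part of $h_t(u_i)+h_t(u_j)$ is $1_P(i)1_{M^c}(j)+1_{M^c}(i)1_P(j)$. The negative part is the same expression with $P$ and $M$ exchanged. In the notation of Lemma A.2, the three terms of $\Phi(h_t(u))$ are therefore

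$$-(2-\tau)(Q-m-e),\qquad 2Q(1-m)-2\psi,\qquad F-2m(1-Q).$$

Their sum is $G$, which is nonnegative by that lemma.

Hence $L(d_J)\le B_0(q)=\sum_iq_i^2v_i$. Taking $q_i=s_i/S$ gives the bound $1/S$. ∎

### A.5 Proofs of Proposition 3.5 and Corollary 3.6

Apply Lemma A.3 with $p=kq$. By Lemma A.1(a),

$$\sum_{i\ne j}q_iq_jN_{ij}\ge\frac1{k^2}\,\mathbb E\sum_{\substack{i,j\in K\\ i\ne j}}(u_i+u_j)=2\Big(1-\frac1k\Big)\,q\cdot u.$$

Part (b) gives $w\cdot u\ge0$, so $q\cdot u\ge\langle y_q,z\rangle$ by part (c). Therefore

$$B_\gamma(q)-L(d_J)\ge\|y_q\|^2-\frac2k\langle y_q,z\rangle=\Big\|y_q-\frac zk\Big\|^2-\frac{L(d_J)}{k^2}.$$

Dropping the squared norm proves the proposition.

For the corollary, take $k=2$ and $\gamma=0$. Let $\alpha$ be the largest share, so that $\min_iv_i=1/(\alpha S)$. If $\alpha\le1/2$, let $q$ be the vector of shares. Then $L(d_J)\le4/(3S)<\min_iv_i$.

If $1/2<\alpha<2/3$, give weight $1/2$ to the best forecaster and divide the rest in proportion to precision. Then $B_0(q)=1/(4S\alpha(1-\alpha))$, so

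$$L(d_J)\le\frac{\min_iv_i}{3(1-\alpha)}<\min_iv_i.$$

This proves the corollary. ∎

### A.6 Proof of Proposition 3.7

**Step 1: efficiency.** Suppose the errors are uncorrelated, with shares $q_i\le1/2$, and let $X=q\cdot\phi$. Then $\langle\phi_i-X,\phi_j-X\rangle=-1/S$ for all $i\ne j$, so every pair attains the maximum in $\Gamma(X)$. By Lemma A.3 with $p=2q$, $X$ is a convex combination of the midpoints $m_b$. This is the optimality condition from Section A.1. Hence $d_J=X$, whose loss is $1/S$.

**Step 2: a model that forces the rule.** Fix $\beta\in(0,1/2]$ and a positive probability vector $p\in\mathbb R^k$, where $k\ge2$. Let

$$\omega=(\omega_0,\dots,\omega_k)=\big(\beta,(1-\beta)p_1,\dots,(1-\beta)p_k\big).$$

Let $\phi_0,\dots,\phi_k$ be independent with $\phi_i\sim N(0,1/\omega_i)$. Consider the state $\omega\cdot\phi+Z$, where $Z$ is an independent standard normal. The errors are uncorrelated, with precisions $\omega_i$ and $S=1$. Any rule has loss $1+\|d-\omega\cdot\phi\|^2$. A procedure that attains $1/S$ here must therefore output $\omega\cdot\phi$. This applies to every efficient procedure.

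**Step 3: other states with the same forecasts.** Put $A=\sum_{j\ge1}p_j\phi_j$ and $W=A-\phi_0$. For $j,l\ge1$,

$$\|W\|^2=\frac1{\beta(1-\beta)},\qquad\langle\phi_j-A,W\rangle=0,\qquad\langle\phi_j-A,\phi_l-A\rangle=\frac{1\{j=l\}/p_j-1}{1-\beta}.$$

For the state $\theta=A+tW$, the errors are $\epsilon_0=-(1+t)W$ and $\epsilon_j=\phi_j-A-tW$. The forced rule has error $-(\beta+t)W$. At $t=0$ the errors are negatively correlated, and

$$L=\frac\beta{1-\beta},\qquad s_0=\beta(1-\beta),\qquad s_j=(1-\beta)\frac{p_j}{1-p_j}.$$

**Step 4: choosing parameters.** For claim 1, take $\beta=1/2$, $t=0$ and $k=3$, with $p$ nonuniform and close to uniform. Then $L=1$ and all shares are close to $1/4$. Strict convexity of $p/(1-p)$ gives $S>1$.

For claim 2, take $\beta=1/2$, $t=0$ and $k=2$, with $p_1$ slightly above $2/3$. Then $L=1>v_1$, and the precisions are close to $(1/4,1,1/4)$.

For claim 3, take $\beta=1/2$, $p_j=1/k$ and $t=(k-1)/2$. For distinct $j,l\ge1$,

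$$\langle\epsilon_0,\epsilon_j\rangle=v_j=k^2-1,\qquad\langle\epsilon_j,\epsilon_l\rangle=(k-1)^2-2.$$

With $\gamma=k^2-1$ and $q=(0,p)$, we get $B_\gamma(q)=k^2-1$ and $L=k^2$.

For the last claim, take $t=0$, $p=(1/2,1/2)$ and $\sqrt2-1<\beta\le\min(\alpha,1/2)$. The largest share is $\beta$ in Step 2 and $1/(2+\beta)<\sqrt2-1$ in Step 3, so both teams have shares at most $\alpha$. The first forces the rule, and in the second $LS=\beta(\beta+2)>1$. ∎

### A.7 Proof of Proposition 3.8

**Step 1: minimaxity.** The set $\Lambda$ is closed and contains $\lambda$. It is convex because $\sqrt{\ell_i\ell_j}$ is concave. Optimality of $\ell$ gives $a\cdot(\ell'-\ell)\ge0$ for all $\ell'\in\Lambda$. Increasing a coordinate preserves membership in $\Lambda$, so $a\ge0$. Taking $\ell'=\lambda$,

$$0\le L(a\cdot\phi)=1-2a\cdot\lambda+a\cdot\ell\le R'.$$

Minimaxity and the stated inequalities are immediate if $R'=0$, so assume $R'>0$. Then $\Psi'=C-\ell\ell^\top$ is positive definite, with nonpositive off-diagonal entries. Let $Z$ be an independent standard normal. The state $a\cdot\phi+\sqrt{R'}Z$ has variance one, loadings $\ell$ and noise covariance $\Psi'$. It is therefore admissible, and under it every rule has loss at least $R'$.

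**Step 2: comparison with imputed precisions.** Let $x_i=\Psi'_{ii}$ and $S^*=\sum_i\ell_i^2/x_i$. From $\Psi'a=R'\ell$ and $a\ge0$, we get $a_ix_i\ge R'\ell_i$. Hence $1-R'=a\cdot\ell\ge R'S^*$, that is,

$$R'\le1/(1+S^*).\tag{7}$$

If $\underline\lambda=\lambda_1$, then $\ell_1^2/x_1=\ell_1^2/(C_{11}-\ell_1^2)\ge s_1$. If also $C_{ij}>0$ for some $i\ne j$, then $\ell$ has a positive coordinate other than the first, so $S^*>s_1$. This proves the comparison with the human.

**Step 3: comparison with true precisions.** Let $t_i=(\lambda_i^2-\ell_i^2)/x_i$, $I=\{i:t_i>0\}$ and $T=\sum_{i\in I}\lambda_i^2/x_i$. Put $b_i=\lambda_i/x_i$ on $I$ and $b_i=0$ elsewhere. Using $C\succeq\lambda\lambda^\top$, the signs of the entries of $\Psi'$, and Cauchy–Schwarz,

$$T^2\le b^\top Cb\le(b\cdot\ell)^2+\sum_ib_i^2x_i\le T\sum_{i\in I}\frac{\ell_i^2}{x_i}+T.$$

Thus $\sum_it_i^+\le1$. Since $\operatorname{Var}(\eta_i)=x_i(1-t_i)$, we have $s_i=\ell_i^2/x_i+(1+s_i)t_i$. Summing gives $S\le S^*+1+s_{\max}$. Together with (7), this yields $R'(S-s_{\max})\le1$.

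**Step 4: equality.** Take $\underline\lambda=0$ and $\lambda_i^2=s>1/(n-1)$, with unit noise variances and noise covariances $-1/(n-1)$. Then $C\succ0$ and $C\mathbf 1=ns\mathbf 1$. The vector $\sqrt{s-1/(n-1)}\,\mathbf 1$ belongs to $\Lambda$. Hence

$$R'\ge1-\frac{s-1/(n-1)}{s}=\frac1{(n-1)s}=\frac1{S-s_{\max}},$$

which matches the upper bound. ∎
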